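# STABLE CANONICAL POSES: A FRAME FOR EVERY SHAPE *with* OPTIMAL ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A directional descriptor such as the persistent homology transform (PHT) becomes $\mathrm{SE}(n)$-complete and chirality-aware once each shape is put in a canonical pose. The pose should (1) *exist for every shape* and (2) *move little when the shape is perturbed*. No deterministic rule does both. We determine, up to a constant factor, what is possible when the rule depends on one random seed shared by all inputs. For every seed, our rule assigns an exactly invariant pose to every compact subset of $\mathbb R^n$ of diameter at most one. For every such shape, the largest change of pose over all perturbations of Hausdorff size $\varepsilon$ has expectation $O_n(\varepsilon\log^2(1/\varepsilon))$. The perturbation may depend on the seed, and no genericity, regularity or bound on the number of vertices is assumed. We prove that this rate is optimal for every $n\ge2$, even for convex polygons and perturbations chosen without seeing the seed. Applied to persistence landscapes, the construction gives circular scans of the PHT that are defined on all simplicial complexes, retain chirality, and are optimally stable.

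## 1 INTRODUCTION

Molecules, meshes and point clouds arrive in arbitrary positions. Injective transforms such as the PHT (Turner et al., 2014) record the position together with the shape, so inputs must be aligned before they are compared. One can optimize over rotations for each pair of inputs (von Rohrscheidt & Rieck, 2025). Alternatively, one can pose each input once, without reference to the others. Only the second approach gives a descriptor that can be stored or passed to a learner.

The circle method of Anonymous (2027) takes the second approach. It reads a directional transform along oriented circles in a frame chosen from the shape. The resulting scans are rotation-invariant, and they separate distinct orbits, including mirror images, as the circles are refined. These theorems assume an equivariant frame and do not address perturbations. We ask: *can every shape be given a pose, and how stable can that pose be?*

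**Where current frames fall short.** The frame of Anonymous (2027) maximizes fixed random linear scores. Like principal axes, it can jump when two candidates nearly tie. Dym et al. (2024) showed that discontinuities are unavoidable for point clouds. Their remedy is to average over many poses, which restores continuity but no longer produces a posed shape. Recent stability guarantees for a single pose hold almost everywhere, with constants depending on the input (Sanchez et al., 2026).

**Where current rounding methods fall short.** Shared randomness can select nearby points from nearby distributions on a metric space (Kleinberg & Tardos, 2002; Li & Anantharam, 2019). The general bound loses a factor equal to the logarithm of the size of the space. At resolution $\varepsilon$ there are $\exp(\Theta(\varepsilon^{-n}))$ shapes, so it gives nothing here. Appendix A has further comparisons.

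| Overview of the results | |
|---|---|
| No deterministic canonical pose is continuous | **Proposition 3.1** |
| Stable canonicalization of signals in the supremum norm | **Theorem 4.5** |
| All compact shapes can be posed with instability $O(\varepsilon\log^2(1/\varepsilon))$ | **Theorem 4.6** |
| Stable, chirality-aware scans without a frame hypothesis | **Theorem 4.8** |
| Every rule has instability $\Omega(\varepsilon\log^2(1/\varepsilon))$ | **Theorem 5.1** |

**Contributions.** All proofs are in Appendix B.

**(1) A pose for every shape.** We construct a seeded canonicalization that is exactly invariant for every seed, including on symmetric shapes.

**(2) Stability against all perturbations at once.** Our bound is uniform over shapes, and the supremum over perturbations is inside the expectation.

**(3) Stable completeness and chirality.** One fixed list of directions gives scans that never underestimate the aligned landscape distance, apart from the mesh of the list. In expectation they overestimate it by at most a squared logarithm.

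**(4) Optimality.** Neither logarithm can be removed.

## 2 BACKGROUND AND PRELIMINARIES

Fix $n\ge2$. Let $\mathcal S$ be the class of non-empty compact subsets of $\mathbb R^n$ of diameter at most $1$. We write $d_H$ for the Hausdorff distance and
$$\rho(X,Y)=\min_{g\in \mathrm{SE}(n)}d_H(X,gY)$$
for the **aligned distance**. Integrals over a compact group use Haar probability measure. We put $[t]=\max(0,\min(1,t))$.

**Definition 2.1.** A **canonicalization** for an action of a group $G$ is a map $\mathfrak c$ with $\mathfrak c(x)\in Gx$ and $\mathfrak c(gx)=\mathfrak c(x)$ for all $g,x$. A **seeded canonicalization** is a random map that is a canonicalization for every value of its seed.

An equivariant frame gives a canonicalization by moving the frame to the standard basis. Such a frame cannot exist at a shape with a rotational symmetry, but a canonical pose can. Every canonicalization of $\mathcal S$ satisfies
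$$d_H(\mathfrak c(X),\mathfrak c(Y))\ge\rho(X,Y).$$
It is therefore complete, and it distinguishes a chiral shape from its mirror image. The difficulty is an inequality in the other direction. A statement $\mathbb E\sup(\cdots)\le a$ will mean that the supremum is bounded by a measurable function of the seed with mean at most $a$.

**Signals.** We treat shapes and their transforms together.

**Definition 2.2.** Let a compact group $G$ act continuously by isometries on a compact metric space $(\Omega,d)$. Suppose there are $D,L\ge1$ such that, for all $0<r\le1$:

1. $\Omega$ has an $r$-net with at most $L(3/r)^D$ points.
2. The set $\{g:\max_p d(gp,p)\le r\}$ has Haar measure at least $(r/3)^D$.

The **signal space** $M$ is the compact space of $1$-Lipschitz functions $z:\Omega\to[0,2]$. It carries the supremum norm and the isometric action $(gz)(p)=z(g^{-1}p)$.

**Example 2.3 (Shapes).** Let $\Omega$ be the unit ball and $G=\mathrm{SO}(n)$. A volume argument gives an $r$-net of $\mathrm{SO}(n)$ in operator norm with at most $(3/r)^{n^2}$ points. So we may take $D=n^2$ and $L=1$. A non-empty compact $X\subseteq\Omega$ gives the signal $z_X=\operatorname{dist}(\cdot,X)$, and $\|z_X-z_Y\|=d_H(X,Y)$.

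**Example 2.4 (PHT landscapes).** Let $X$ be a finite simplicial complex in the unit ball. Take its degree-$k$ barcode in direction $\nu$, and end infinite bars at $3$. Let $\Lambda_X(\nu,t,k,m)$ be the $m$-th largest value of $\max(0,\min(t-b,e-t))$ over the bars $(b,e)$, or $0$ if there are fewer than $m$ bars. Here
$$(\nu,t,k,m)\in\Omega=S^{n-1}\times[-1,3]\times\{0,\dots,n-1\}\times\{1,\dots,L\}.$$
Use the distance $|\nu-\nu'|+|t-t'|$ when the indices $(k,m)$ agree, and $6$ otherwise.

Landscapes are $1$-Lipschitz in $t$. They change by at most the supremum-norm change of the filtering function (Bubenik, 2015). Hence $\Lambda_X$ is a signal, with $D$ depending only on $n$, and $\Lambda_{gX}=g\Lambda_X$ for $g\in \mathrm{SO}(n)$. On complexes with at most $L$ simplices, $\Lambda_X$ determines the PHT, and hence determines $X$ as a set (Ghrist et al., 2018; Curry et al., 2022).

## 3 DETERMINISTIC POSES MUST JUMP

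The obstruction of Dym et al. (2024) transfers from labelled point clouds to shapes.

**Proposition 3.1.** No canonicalization of $\mathcal S$ under $\mathrm{SE}(n)$ is continuous for $d_H$.

Thus every seed has discontinuities somewhere. We aim to place them so that any given shape is unlikely to lie near a large one.

## 4 STABLE CANONICAL POSES (THE SCORE METHOD)

**Motivating Example.** Rotate a nearly regular polygon and select the pose that maximizes a fixed score. Many poses nearly tie, so a small perturbation changes the winner. We instead let the shape influence the choice of score. A score is a sum of simple tests. It is rewarded for making a pose stand out within its orbit, and charged for each test it uses. If some test still distinguishes that pose from the score-weighted average pose, appending the test gains more than it costs. Most of the weight therefore lies on scores that locate a pose. We repeat this at each dyadic scale, keeping the tests already chosen.

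We work in a signal space $M$.

**Definition 4.1 (Tests and scores).** For $j\ge1$, fix a $2^{-j}$-net of $\Omega$ as in Definition 2.2. The family $\mathcal T_j$ of **tests** consists of the functions
$$\varphi(z)=[\,2^j(z(p)-\theta)\,],\qquad p\text{ in the net},\quad\theta\in2^{-j}\mathbb Z\cap[0,2],$$
and their complements $1-\varphi$. It has at most $K_j:=2L(3\cdot2^j)^{D+1}$ members. For a Lipschitz **score** $F:M\to\mathbb R$, put
$$q_F(z)=F(z)-\log\int_G e^{F(gz)}\,dg,\qquad a_F(z,\varphi)=\int_G\varphi(gz)\,e^{q_F(gz)}\,dg .$$

The function $g\mapsto e^{q_F(gz)}$ is a probability density. The average $a_F(z,\varphi)$ depends only on the orbit of $z$.

Fix an integer $A=A(D)$ such that, for all $j\ge1$,
$$128\big(1+2j+D\log(12Aj2^j)\big)\le Aj. \tag{1}$$
A **word** at level $j$ is a sequence $I$ of members of $\mathcal T_j$, of length $0\le|I|\le Aj$. A **history** of length $j$ is a sequence $\tau=(I_1,\dots,I_j)$ with one word from each level. Histories form a rooted tree with finite levels. Let $F_\tau$ be half the sum of all tests occurring in $\tau$, counted with multiplicity. Abbreviate $q_{F_\tau},a_{F_\tau}$ to $q_\tau,a_\tau$.

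**Definition 4.2 (Weights).** For a history $\tau=\sigma I$ of length $j$, define the following continuous functions of $z$:
$$\gamma_\tau=\max_{\varphi\in\mathcal T_j}|\varphi(z)-a_\tau(z,\varphi)|,\qquad u_\tau=K_j^{\,128(q_\tau-q_\sigma)-3|I|},$$
$$\psi_\tau=\big[\min(2-8\gamma_\tau,\ 2+q_\tau-q_\sigma)\big],$$
$$V_\sigma=\max\Big(\sum_Iu_{\sigma I}\psi_{\sigma I},\ \tfrac12\sum_Iu_{\sigma I}\Big),\qquad P_\tau=\frac{u_\tau\psi_\tau}{V_\sigma}.$$
Set $w_\emptyset=1$ at the root, $w_\tau=w_\sigma P_\tau$, and
$$m_\tau(z)=\int_Gw_\tau(gz)\,dg .$$

The factor $u_\tau$ contains the reward and the charge. The cutoff $\psi_\tau$ discards scores that fail to locate the pose.

**Definition 4.3 (The score method).** The **seed** is a family of independent, positive, mean-one exponential variables $\xi_\tau$, one for each history. Given $z$, start at the root. Repeatedly move to the child $\tau$ minimizing $\xi_\tau/m_\tau(z)$, with $\xi/0=\infty$ and ties broken in a fixed order. This gives a path $\tau_1,\tau_2,\dots$. Define $\mathfrak c(z)$ by
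$$\{\mathfrak c(z)\}=\bigcap_{j\ge1}\overline{\{y\in Gz:\ w_{\tau_j}(y)>0\}} .$$

### 4.1 Invariance and Stability

**Proposition 4.4.** For every seed and every $z$, this intersection is a single point. The map $\mathfrak c$ is a seeded canonicalization of $M$.

**Theorem 4.5.** There is a constant $C_D$ such that, for all $z\in M$ and $0<\varepsilon\le\frac12$,
$$\mathbb E\sup_{\|z'-z\|\le\varepsilon}\|\mathfrak c(z')-\mathfrak c(z)\|\le C_D\,\varepsilon\,\log\frac1\varepsilon\,\log\frac L\varepsilon .$$

The map $\mathfrak c$ does not depend on $\varepsilon$. Centering each shape at its Steiner point gives our main result.

**Theorem 4.6.** There is a seeded canonicalization $\mathfrak c$ of $\mathcal S$ under $\mathrm{SE}(n)$ such that, for every $X\in\mathcal S$ and $0<\varepsilon\le\frac12$,
$$\mathbb E\sup_{Y\in\mathcal S:\ \rho(X,Y)\le\varepsilon}d_H(\mathfrak c(X),\mathfrak c(Y))\le C_n\,\varepsilon\log^2\frac1\varepsilon .$$

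**Corollary 4.7.** Fix $X\in\mathcal S$. For almost every seed, the supremum in Theorem 4.6 is $O(\varepsilon\log^4(1/\varepsilon))$ as $\varepsilon\to0$. In particular, $\mathfrak c$ is almost surely continuous at $X$, whatever the symmetries of $X$.

### 4.2 Completeness and Chirality

Apply the score method to Example 2.4, and choose a rotation $R_X$ with $\mathfrak c(\Lambda_X)=\Lambda_{R_XX}$. Fix a list of directions on oriented circles that forms a $\delta$-net of $S^{n-1}$. A list of $O_n(\delta^{1-n})$ directions suffices.

Following the circle method, the **scan** $\mathfrak C(X)$ records the landscapes of $X$ in the directions $R_X^{-1}\nu$, for $\nu$ in the list. Scans are compared in the supremum norm. Write
$$\rho_\Lambda(X,Y)=\min_{g\in\mathrm{SO}(n)}\|\Lambda_X-\Lambda_{gY}\|.$$

**Theorem 4.8.** The scan is defined on every finite simplicial complex in the unit ball and does not depend on the choice of $R_X$. Moreover:

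1. For every seed, $\mathfrak C(gX)=\mathfrak C(X)$ for all $g\in\mathrm{SO}(n)$.
2. For every seed, $\|\mathfrak C(X)-\mathfrak C(Y)\|\ge\rho_\Lambda(X,Y)-2\delta$.
3. For $0<\varepsilon\le\frac12$,
$$\mathbb E\sup_{Y:\ \rho_\Lambda(X,Y)\le\varepsilon}\|\mathfrak C(X)-\mathfrak C(Y)\|\le C_n\,\varepsilon\log\frac1\varepsilon\log\frac L\varepsilon.$$

**Remark 4.9.** Let $Q$ be a reflection and $\kappa=\rho_\Lambda(X,QX)$. For a centered complex with at most $L$ simplices, $\kappa=0$ exactly when $X$ is achiral. The distance between the scans of the two hands is always at least $\kappa-2\delta$. For $0<\kappa\le\frac12$, its mean is $O(\kappa\log(1/\kappa)\log(L/\kappa))$. The scan thus measures the amount of chirality, and a slightly perturbed achiral shape is unlikely to appear strongly chiral.

## 5 OPTIMALITY

**Theorem 5.1.** There are absolute constants $c_0,\varepsilon_0>0$ with the following property. For $n\ge2$ and $0<\varepsilon<\varepsilon_0$, there is a finitely supported distribution on pairs $(X,Y)$ of origin-symmetric convex polygons in $\mathcal S$ such that:

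1. $d_H(X,Y)\le\varepsilon$, and each polygon has at most $\varepsilon^{-1/3}$ vertices.
2. Every canonicalization $\mathfrak c$ under $\mathrm{SO}(n)$ or $\mathrm{SE}(n)$ satisfies
$$\mathbb E_{(X,Y)}\,d_H(\mathfrak c(X),\mathfrak c(Y))\ge c_0\,\varepsilon\log^2\frac1\varepsilon .$$

Consequently, every seeded canonicalization has a fixed pair with $d_H(X,Y)\le\varepsilon$ whose expected distance after posing is at least $c_0\varepsilon\log^2(1/\varepsilon)$.

The two logarithms have different sources. An expander graph encoded in the boundary of a polygon forces a loss of order $\varepsilon\log(1/\varepsilon)$ at one scale. A tower of approximate rotational symmetries makes these losses add over a number of scales of order $\log(1/\varepsilon)$.

**Remark 5.2.** A convex polygon has one bar in each direction, and its birth time is given by the support function. Hence $\|\Lambda_X-\Lambda_Y\|=d_H(X,Y)$ for convex polygons in the unit ball. For fixed $L$ and $\delta\le\varepsilon$, no choice of canonical poses improves the rate in Theorem 4.8(3).

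## 6 CONCLUSION

The optimal expected stability of a canonical pose for compact shapes is $\Theta_n(\varepsilon\log^2(1/\varepsilon))$. The rate is the same whether or not the perturbation may depend on the seed. This removes the frame hypothesis from the circle method for PHT landscapes and gives it a stability guarantee.

These results do not provide an efficient algorithm. Level $j$ sums over $\exp(O(j(j+\log L)))$ words and uses exact Haar integrals, and we have run no experiments. We also leave open the optimal rate when general barcodes are compared by bottleneck distance instead of by their landscapes.

## A RELATED WORK

**Canonical poses and stability.**

1. Alt et al. (1997) use the Steiner point to remove translations at a constant-factor cost in Hausdorff distance. Rotations are still optimized for each pair. Theorems 4.6 and 5.1 determine the cost of removing rotations as well.
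2. Dym et al. (2024) construct continuity-preserving weighted frames for point clouds. Their size grows with the number of points. We return one pose, and our shapes may be infinite.
3. Sanchez et al. (2026) prove almost-everywhere continuity and local Lipschitz bounds for a lexicographic canonicalization. Shaska (2026) analyzes the ill-conditioning of principal-axis frames near axial symmetry. Our constant is the same at all shapes.
4. Bi-Lipschitz invariant theory (Cahill et al., 2023; Blum-Smith et al., 2025) embeds quotients of Hilbert spaces in Hilbert space. Its outputs are invariant vectors, and its metric is Euclidean.

We know of no earlier modulus of stability for a single pose that is uniform over all compact shapes.

**Sources of the techniques.** Selecting a pose with a score appears in Kaba et al. (2023), and with a fixed random score in Anonymous (2027). Lemma B.2(2) is the standard multiplicative-weights step, as in Hardt & Rothblum (2010) and Hardt et al. (2012). The weights $u_\tau$ are a form of the exponential mechanism (McSherry & Talwar, 2007).

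Coupling by shared exponential clocks appears in Angel & Spinka (2019), and across scales in Li & Anantharam (2019). The use of a winning margin to control a whole ball follows Miller et al. (2013). Spectral lower bounds through expanders and through group quotients go back to Linial et al. (1995) and Khot & Naor (2006).

We add three things. The first is a weighting of whole words that remains stable when the entire orbit moves. The second is a bound on their total length across scales. The third is a multiscale construction that matches the resulting rate.

## B PROOFS

### B.1 Proofs in Section 3

*Proof of Proposition 3.1.* Let $\mathcal V$ be the Stiefel manifold of $n\times(n+2)$ matrices with orthonormal rows. It is simply connected. For $U\in\mathcal V$ with columns $U_k$, let $X_U$ be the union of the sphere of radius $\frac12$ about $0$ and the spheres of radius $\frac{k}{2(n+3)}$ about $\frac{U_k}{10(n+3)}$, for $1\le k\le n+2$.

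These spheres are disjoint and have different radii, and their centers affinely span $\mathbb R^n$. So $X_U$ has no nontrivial symmetry, and $\mathfrak c(X_U)=g(U)X_U$ for a unique $g(U)\in \mathrm{SE}(n)$.

If $\mathfrak c$ is continuous, then $g$ is bounded and has closed graph, so it is continuous. Its linear part satisfies $R(hU)=R(U)h^{-1}$ for $h\in\mathrm{SO}(n)$. For fixed $U$, the homeomorphism $h\mapsto R(hU)$ of $\mathrm{SO}(n)$ then factors through $\mathcal V$. This contradicts $\pi_1(\mathrm{SO}(n))\ne0$. □

### B.2 Proofs in Section 4.1

For a history $\tau=(I_1,\dots,I_j)$, put
$$\ell_\tau=\sum_{i\le j}2^i(1+|I_i|),\qquad \bar\ell_j=4Aj2^j,\qquad\beta_j=128\log K_j .$$
Then $F_\tau$ is $\ell_\tau$-Lipschitz, and $2^j\le\ell_\tau\le\bar\ell_j$ for $j\ge1$. Note that $K_j\ge72$.

**Lemma B.1.** If $|\varphi(z)-\varphi(z')|<1$ for all $\varphi\in\mathcal T_j$, then $\|z-z'\|<4\cdot2^{-j}$.

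*Proof.* Let $r=2^{-j}$, and suppose $\|z-z'\|\ge4r$. After possibly exchanging $z$ and $z'$, some net point $p$ has $z(p)\ge z'(p)+2r$. Let $\theta$ be the least multiple of $r$ that is at least $z'(p)$. The corresponding test equals $1$ at $z$ and $0$ at $z'$. □

**Lemma B.2.** Let $F$ be $\ell$-Lipschitz with $\ell\ge2^j$, and let $\varphi\in\mathcal T_j$.

1. $q_F\le1+D\log(3\ell)$.
2. If $\varphi(z)-a_F(z,\varphi)\ge\frac18$, then $q_{F+\varphi/2}(z)\ge q_F(z)+\frac1{32}$.
3. The functions $q_F$ and $a_F(\cdot,\varphi)$ have Lipschitz constants at most $2\ell$ and $3\ell$ respectively.

*Proof.* (1) On a set of $g$ of measure at least $(3\ell)^{-D}$ we have $\|gz-z\|\le1/\ell$. There $F(gz)\ge F(z)-1$.

(2) Hoeffding's lemma gives $\log\mathbb Ee^{Z/2}\le\frac12\mathbb EZ+\frac1{32}$ for a random variable $Z\in[0,1]$. Therefore
$$q_{F+\varphi/2}(z)-q_F(z)=\tfrac12\varphi(z)-\log\int e^{\varphi(gz)/2}e^{q_F(gz)}dg\ge\tfrac1{16}-\tfrac1{32}.$$

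(3) Each of the two terms defining $q_F$ is $\ell$-Lipschitz. Let $\|z-z'\|=s$. The densities $e^{q_F(gz)}$ and $e^{q_F(gz')}$ have ratio between $e^{-2\ell s}$ and $e^{2\ell s}$. Their total variation distance is thus at most $1-e^{-2\ell s}\le2\ell s$. The integrand $\varphi$ lies in $[0,1]$ and changes by at most $2^js\le\ell s$. □

The next lemma shows that the cutoff removes at most half of the weight.

**Lemma B.3.** Let $\sigma$ have length $j-1$, and suppose $w_\sigma(z)>0$. At $z$, for $s\in\{0,1\}$,
$$\sum_I(1+|I|)^su_{\sigma I}\psi_{\sigma I}\ge\frac12\sum_I(1+|I|)^su_{\sigma I}. \tag{2}$$
Consequently,
$$\sum_IP_{\sigma I}=1,\qquad\frac1{V_\sigma}\sum_Iu_{\sigma I}\ell_{\sigma I}\le2\sum_IP_{\sigma I}\ell_{\sigma I}. \tag{3}$$

*Proof.* Write $K=K_j$ and $U=\sum_I(1+|I|)^su_{\sigma I}$. The empty word contributes $1$, so $U\ge1$. A word with $\psi_{\sigma I}<1$ belongs to one of three classes.

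*(a) Words with $q_{\sigma I}-q_\sigma<-1$.* They contribute at most $\sum_{m\ge0}(1+m)K^{m-3m-128}\le1/K$ to $U$.

*(b) Words of length $Aj$.* Since $w_\sigma(z)>0$, every cutoff along $\sigma$ is positive. Each increment of $q$ along $\sigma$ therefore exceeds $-2$. As $q_\emptyset=0$, we get $q_\sigma\ge-2j$. Lemma B.2(1) and (1) now give $128(q_{\sigma I}-q_\sigma)\le Aj$. These words contribute at most
$$(1+Aj)K^{Aj}K^{Aj-3Aj}\le2/K .$$

*(c) Shorter words with $\gamma_{\sigma I}>\frac18$.* Tests are closed under complements, so some $\varphi\in\mathcal T_j$ has $\varphi(z)-a_{\sigma I}(z,\varphi)>\frac18$. Append it to $I$ to obtain a word $I'$. By Lemma B.2(2), $u_{\sigma I'}\ge K^{4-3}u_{\sigma I}$. The map $I\mapsto I'$ is injective and increases length. These words therefore contribute at most $U/K$.

The three classes contribute at most $4U/K\le U/2$, which proves (2). The case $s=0$ gives $V_\sigma=\sum_Iu_{\sigma I}\psi_{\sigma I}$, and hence the first part of (3). The second part follows from both cases of (2), since $\ell_{\sigma I}=\ell_\sigma+2^j(1+|I|)$. □

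It follows that $\sum_Iw_{\sigma I}=w_\sigma$ and $\sum_Im_{\sigma I}=m_\sigma$ everywhere on $M$.

*Proof of Proposition 4.4.* By the last identity, every vertex on the path of $z$ has $m_{\tau_j}(z)>0$. The sets in Definition 4.3 are therefore non-empty. They are also compact and nested.

A point $y$ of the $j$-th set has $\gamma_{\tau_j}(y)\le\frac14$, by the cutoff and continuity. Since $a_{\tau_j}$ is constant on orbits,
$$|\varphi(y)-a_{\tau_j}(z,\varphi)|\le\tfrac14\qquad\text{for all }\varphi\in\mathcal T_j. \tag{4}$$
By Lemma B.1, this set has diameter at most $4\cdot2^{-j}$. The intersection is thus a single point of $Gz$. The path and the sets depend only on the orbit, so $\mathfrak c$ is invariant. Finally, $\mathfrak c(z)$ is a uniform limit of simple functions of the seed, so it is measurable. □

The minimum of independent exponential variables selects each variable with probability proportional to its rate. Hence
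$$\mathbb P(\text{the path of }z\text{ visits }\tau)=m_\tau(z). \tag{5}$$

The numbers $w_\tau(z)$ also define a random path. Write $\mathbb E_z$ for expectation over this path. A single word may have length of order $j$. The next lemma shows that the first $J$ words *together* have expected length of order $J$.

**Lemma B.4.** For all $z$ and $J\ge1$, $\ \sum_{j\le J}\mathbb E_z|I_j|\le(A+1)J$.

*Proof.* Condition on a history $\sigma$ of length $j-1$ with $w_\sigma(z)>0$, and put $K=K_j$. Since $V_\sigma\ge\frac12$, we have $P_{\sigma I}\le2u_{\sigma I}$. The numbers $\frac12(2K)^{-|I|}$ sum to at most $1$. Non-negativity of relative entropy gives
$$0\le\sum_IP_{\sigma I}\log\frac{P_{\sigma I}}{\frac12(2K)^{-|I|}}\le\log K\sum_IP_{\sigma I}\big(1+128(q_{\sigma I}-q_\sigma)-|I|\big).$$
Here we used $4\le K$ and $2K\le K^2$. Averaging over $\sigma$,
$$\mathbb E_z|I_j|\le1+128\,\mathbb E_z\big(q_{\tau_j}(z)-q_{\tau_{j-1}}(z)\big).$$
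The increments telescope. By Lemma B.2(1) and (1), $128\,q_{\tau_J}\le AJ$. □

Now fix $0<\varepsilon\le\frac12$. Let $J$ be the largest $j\ge1$ with
$$\beta_j\bar\ell_j\varepsilon\le\tfrac1{36}, \tag{6}$$
or $0$ if there is none. Given $z$, let $f^+$ and $f^-$ denote the maximum and minimum of a continuous function $f$ on the closed $\varepsilon$-ball about $z$. Put
$$o_j(z)=\sum_{\tau\text{ of length }j}(w_\tau^+-w_\tau^-).$$

**Lemma B.5.** For all $z$, $\ \sum_{j=1}^J2^{-j}o_j(z)\le C_D\,\varepsilon J\beta_{J+1}$.

*Proof.* Fix $j\le J$ and a history $\sigma$ of length $j-1$. Let $\tau$ range over its children. Unprimed quantities are evaluated at $z$, and primed ones at an arbitrary $z'$ with $\|z'-z\|\le\varepsilon$.

*One transition.* By Lemma B.2(3), each of $q_\tau-q_\sigma$ and $\gamma_\tau$ changes by at most $4\ell_\tau\varepsilon$. Using (6),
$$|u_\tau'-u_\tau|\le(e^{4\beta_j\ell_\tau\varepsilon}-1)u_\tau\le8\beta_j\ell_\tau\varepsilon\,u_\tau,\qquad|\psi_\tau'-\psi_\tau|\le32\ell_\tau\varepsilon .$$
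Thus both $u_\tau$ and $u_\tau\psi_\tau$ change by at most $e_\tau:=9\beta_j\ell_\tau\varepsilon\,u_\tau$.

Put $t_\sigma=V_\sigma^{-1}\sum_\tau e_\tau$, so that $|V_\sigma'-V_\sigma|\le t_\sigma V_\sigma$. Since $V_\sigma\ge\frac12\sum_\tau u_\tau$,
$$t_\sigma\le18\beta_j\bar\ell_j\varepsilon\le\tfrac12. \tag{7}$$
It follows that
$$|P_\tau'-P_\tau|\le2e_\tau/V_\sigma+2t_\sigma P_\tau.$$
The right side does not depend on $z'$, and $\sum_\tau P_\tau\le1$. Hence
$$\sum_\tau(P_\tau^+-P_\tau^-)\le8t_\sigma,\qquad\sum_\tau P^+_\tau\le1+8t_\sigma. \tag{8}$$
If $w_\sigma(z)>0$, then (3) improves (7) to
$$t_\sigma\le18\beta_j\varepsilon\sum_\tau P_\tau\ell_\tau. \tag{9}$$

*All transitions.* We have
$$w_\tau^+-w_\tau^-\le w_\sigma^+P_\tau^+-w_\sigma^-P_\tau^-\le(w_\sigma^+-w_\sigma^-)P_\tau^++w_\sigma(z)(P_\tau^+-P_\tau^-).$$
Sum over $\sigma$ and $\tau$. Apply (8), using (7) in the first term and (9) in the second. This gives
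$$o_j\le(1+144\beta_j\bar\ell_j\varepsilon)\,o_{j-1}+144\beta_j\varepsilon\,\mathbb E_z\ell_{\tau_j},\qquad o_0=0 .$$
The sequence $\beta_j\bar\ell_j$ at least doubles at each step. By (6), the product of the factors in parentheses for $j\le J$ is at most $e^8$. Therefore
$$o_j\le144e^8\beta_{J+1}\,\varepsilon\sum_{i\le j}\mathbb E_z\ell_{\tau_i}.$$
Summing two geometric series,
$$\sum_{j\le J}2^{-j}\sum_{i\le j}\mathbb E_z\ell_{\tau_i}\le2\sum_{i\le J}2^{-i}\,\mathbb E_z\ell_{\tau_i}\le4\sum_{i\le J}(1+\mathbb E_z|I_i|).$$
Lemma B.4 completes the proof. □

*Proof of Theorem 4.5.* Call a history $\tau$ **safe** if $m_\tau^->0$ and $\xi_\tau/m_\tau^-<\xi_{\tau'}/m_{\tau'}^+$ for every sibling $\tau'\neq\tau$. Every signal in the $\varepsilon$-ball whose path reaches the parent of a safe $\tau$ moves to $\tau$. In particular, a vertex has at most one safe child. Let $T$ be the number of consecutive safe steps at the start of the path of $z$, capped at $J$.

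*Safe steps keep the poses close.* Let $\|z'-z\|\le\varepsilon$. The paths of $z$ and $z'$ agree up to level $T$. If $T\ge1$, then (4), Lemma B.2(3) and (6) give, for all $\varphi\in\mathcal T_T$,
$$|\varphi(\mathfrak c(z))-\varphi(\mathfrak c(z'))|\le\tfrac14+\tfrac14+3\bar\ell_T\varepsilon<1 .$$
By Lemma B.1,
$$\sup_{\|z'-z\|\le\varepsilon}\|\mathfrak c(z)-\mathfrak c(z')\|\le4\cdot2^{-T}. \tag{10}$$
This also holds when $T=0$, because $M$ has diameter $2$.

*Unsafe steps are rare.* Let $m_\sigma(z)>0$, and let $S=\sum_\tau m_\tau^+$, summed over the children of $\sigma$. Then $S\ge m_\sigma(z)$. A child $\tau$ with $m_\tau^->0$ is safe with probability
$$\frac{m_\tau^-}{m_\tau^-+\sum_{\tau'\ne\tau}m_{\tau'}^+}\ge\frac{m_\tau^-}{S}.$$
So the probability that $\sigma$ has no safe child is at most $\sum_\tau(m_\tau^+-m_\tau^-)/m_\sigma(z)$. This event depends only on the clocks of the children, and is independent of the event that the path reaches $\sigma$. By (5), for $1\le j\le J$,
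$$\mathbb P(T=j-1)\le\sum_{\tau\text{ of length }j}(m_\tau^+-m_\tau^-)\le\int_Go_j(gz)\,dg .$$
The last inequality holds because $G$ acts by isometries.

*Conclusion.* Lemma B.5 gives
$$\mathbb E\,2^{-T}\le2^{-J}+2C_D\,\varepsilon J\beta_{J+1}.$$
Inequality (6) fails at $J+1$, so $2^{-J}\le288A(J+1)\beta_{J+1}\varepsilon$. Also $J\le\log_2(1/\varepsilon)$, and hence $\beta_{J+1}=O_D(\log(L/\varepsilon))$. Together with (10), this proves the theorem. □

*Proof of Theorem 4.6.* Let $h_X(\nu)=\max_{x\in X}x\cdot\nu$. The Steiner point is $s(X)=n\int h_X(\nu)\,\nu\,d\nu$, where $d\nu$ is uniform probability measure on the sphere. It commutes with isometries and lies in the convex hull of $X$ (Schneider, 2014). The formula gives $|s(X)-s(Y)|\le n\,d_H(X,Y)$.

For $X\in\mathcal S$, the set $X^\circ=X-s(X)$ lies in the unit ball. Define $\mathfrak c(X)$ to be the rotated copy of $X^\circ$ whose signal is $\mathfrak c(z_{X^\circ})$. This is a canonicalization under $\mathrm{SE}(n)$.

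If $\rho(X,Y)\le\varepsilon$, then some rotation of $Y^\circ$ is within $(n+1)\varepsilon$ of $X^\circ$. When $(n+1)\varepsilon\le\frac12$, apply Theorem 4.5 to Example 2.3. Otherwise use the trivial bound $2$ and enlarge $C_n$. □

*Proof of Corollary 4.7.* At $\varepsilon=2^{-k}$, Markov's inequality shows that the supremum exceeds $2^{-k}k^4$ with probability $O(k^{-2})$. Apply the Borel–Cantelli lemma and monotonicity in $\varepsilon$. □

### B.3 Proofs in Section 4.2

*Proof of Theorem 4.8.* By equivariance, $\mathfrak C(X)$ is the restriction of $\mathfrak c(\Lambda_X)$ to the listed directions. This proves independence of $R_X$ and part (1).

The difference $\mathfrak c(\Lambda_X)-\mathfrak c(\Lambda_Y)$ has norm at least $\rho_\Lambda(X,Y)$ and is $2$-Lipschitz in the direction. This proves (2).

For (3), rotate $Y$ so that $\|\Lambda_X-\Lambda_Y\|\le\varepsilon$, which leaves its scan unchanged. Then apply Theorem 4.5. □

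### B.4 Proofs in Section 5

We construct polygons of diameter at most $4$. Scaling them by $\frac14$ changes only the constant $c_0$.

We use the Margulis–Gabber–Galil expanders (Hoory et al., 2006, Theorem 8.2). For every $m$, there is an $8$-regular multigraph on $m^2$ vertices whose random-walk operator has norm at most $\lambda=5\sqrt2/8$ on mean-zero functions.

Put $J=\lfloor\frac1{26}\log_2(1/\varepsilon)\rfloor$, which we may assume to be large. Let $\Gamma$ be such a graph with $64^J$ vertices. Set
$$B=2+J\,64^J,\qquad N=2^{J+1}B,\qquad\eta=2^{-24J},\qquad r_j=\varepsilon J\,2^{J-j}\quad(1\le j\le J).$$
Then $N\le2^{8J}\le\varepsilon^{-1/3}$, $\eta\le N^{-3}$, and $r_1\le\eta/3$.

**Polygons.** For $i\in\mathbb Z/N$, let $\zeta_i$ be the unit vector at angle $2\pi i/N$ in the plane of $e_1,e_2$. For $x\in[0,\eta]^{\mathbb Z/N}$, let
$$\Pi_x=\operatorname{conv}\{(1+x_i)\zeta_i:\ i\in\mathbb Z/N\}.$$
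All $N$ points are vertices, because $(1+\eta)\cos(2\pi/N)<1$. Also $d_H(\Pi_x,\Pi_y)\le\|x-y\|_\infty$.

**Lemma B.6.** Let $O\in O(n)$, and suppose $d_H(\Pi_x,O\Pi_y)\le\delta\le\eta$. Then there is a dihedral permutation $\pi$ of $\mathbb Z/N$ such that, for all $i$,
$$|O\zeta_i-\zeta_{\pi(i)}|\le9\eta N,\qquad|y_i-x_{\pi(i)}|\le\delta .$$

*Proof.* Write $p_k=(1+x_k)\zeta_k$. Choose $w\in\Pi_x$ within $\delta$ of $(1+y_i)O\zeta_i$. Then $|w|\ge1+y_i-\delta\ge1-\eta$.

Extend $w$ radially to a boundary point $w_0=(1-\theta)p_k+\theta p_{k'}$, where $k'=k\pm1$ and $0\le\theta\le\frac12$. Since $4/N\le|p_k-p_{k'}|\le8/N$,
$$|w_0|^2=(1-\theta)|p_k|^2+\theta|p_{k'}|^2-\theta(1-\theta)|p_k-p_{k'}|^2\le|p_k|^2-\frac{5\theta}{N^2}.$$
Thus $|w|\le|p_k|$, which gives $y_i\le x_k+\delta$.

Since $1-\eta\le|w|\le|w_0|\le1+\eta$, we also get $\theta\le\eta N^2$ and $|w-w_0|\le2\eta$. Hence
$$|O\zeta_i-\zeta_k|\le8\eta N+5\eta\le9\eta N.$$
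Set $\pi(i)=k$.

The map $\pi$ changes distances between the $\zeta_i$ by at most $18/N^2$. For large $N$ it is therefore injective and preserves adjacency, so it is dihedral. The same argument for $O^{-1}$ produces the inverse permutation and gives $x_{\pi(i)}\le y_i+\delta$. □

**Codes.** Divide $\mathbb Z/N$ into $2^{J+1}$ consecutive sectors of $B$ entries. A **code** is a vector $x$ of period $N/2$ such that, in each sector, the first two entries are $\eta$ and $2\eta/3$, and the others lie in $[0,\eta/3]$. We index those other entries by pairs $(j,v)$, with $1\le j\le J$ and $v\in\Gamma$. The polygon of a code is origin-symmetric.

Let $h\in\mathrm{SO}(n)$ rotate the plane by one sector and fix its orthogonal complement. It acts on codes by a shift, with $\Pi_{hx}=h\Pi_x$. Call a code **good** if
$$\|x-h^sx\|_\infty\ge r_j/2\qquad\text{whenever }1\le j\le J\text{ and }2^j\nmid s .$$
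Goodness is invariant under $h$, and the orbit of a good code has exactly $2^J$ members.

**Recording the pose.** Fix a canonicalization $\mathfrak c$. In each orbit of good codes, choose a representative $x$ and a rigid motion $g_x$ with $\mathfrak c(\Pi_x)=g_x\Pi_x$. Put $g_{h^sx}=g_xh^{-s}$ for $0\le s<2^J$. Then $\mathfrak c(\Pi_x)=g_x\Pi_x$ for every good code.

Let $R_x$ be the linear part of $g_x$, and let $v_0=(e_1+\mathrm ie_2)/\sqrt2\in\mathbb C^n$. Define
$$\chi_j(x)=(R_xv_0)^{\otimes2^{J+1-j}}$$
for good codes, and $\chi_j(x)=0$ for all other codes. Since $h^{-1}v_0=e^{2\pi\mathrm i/2^{J+1}}v_0$, every code satisfies
$$\chi_j(h^sx)=e^{2\pi\mathrm is/2^j}\chi_j(x). \tag{11}$$

**Lemma B.7.** Let $x,y$ be good codes with $\|x-y\|_\infty\le\varepsilon$, and put $\delta=d_H(\mathfrak c(\Pi_x),\mathfrak c(\Pi_y))$. Then
$$\sum_{j=1}^Jr_j\|\chi_j(x)-\chi_j(y)\|\le8\delta+9\varepsilon .$$

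*Proof.* The left side is at most $4r_1\le4\eta/3$. We may therefore assume $\delta+\varepsilon<\eta/3$.

Put $O=R_x^{-1}R_y$. A translate of $O\Pi_y$ is within $\delta$ of $\Pi_x$. Both polygons are origin-symmetric, so taking even parts of their support functions gives $d_H(\Pi_x,O\Pi_y)\le\delta$. Lemma B.6 provides a dihedral $\pi$ with
$$\|x-x\circ\pi\|_\infty\le\delta+\varepsilon<\eta/3.$$
The first two entries of each sector force $\pi$ to be a shift by some number $s$ of sectors.

Suppose $r_j>2(\delta+\varepsilon)$. Goodness gives $2^j\mid s$. Both $e_1$ and $e_2$ are among the $\zeta_i$, so $|Ov_0-h^sv_0|\le9\eta N$. Thus $R_yv_0$ is within $9\eta N$ of $e^{-2\pi\mathrm is/2^{J+1}}R_xv_0$. The phase disappears in the tensor power defining $\chi_j$, and so
$$\|\chi_j(x)-\chi_j(y)\|\le2^J\cdot9\eta N .$$
These indices contribute at most $\varepsilon J2^J\cdot2^J\cdot9\eta N\le\varepsilon$ to the sum. The remaining indices contribute at most
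$$2\sum_{r_j\le2(\delta+\varepsilon)}r_j\le8(\delta+\varepsilon).\qquad □$$

**A slowly moving random code.** For $1\le j\le J$ and $a\in\mathbb Z/2^j$, take independent stationary random walks $(\omega_{j,a}(k))_{k\ge0}$ on $\Gamma$. Let $\bar d$ be graph distance truncated at $J$, and put $T_j=2^{J-j}$.

For an integer time $0\le t\le2^J$, define a code $x^t$ as follows. For each $j$, write $t=(k+\theta)T_j$ with $k$ an integer and $0\le\theta<1$. In sector $s$, with $a=s\bmod2^j$, give entry $(j,v)$ the value
$$\varepsilon T_j\Big((1-\theta)\,\bar d\big(v,\omega_{j,a}(k)\big)+\theta\,\bar d\big(v,\omega_{j,a}(k+1)\big)\Big).$$
This lies in $[0,r_j]$, so $x^t$ is a code. Moreover $\|x^{t+1}-x^t\|_\infty\le\varepsilon$.

**Lemma B.8.** For each $t$, the code $x^t$ is good with probability at least $1-2^{-J}$.

*Proof.* Two independent uniform vertices have distance less than $J$ with probability at most $(9/64)^J$. Apply this to $\omega_{j,0}(k)$ and $\omega_{j,a}(k)$, for all $j$ and $a\ne0$, where $k=\lfloor t/T_j\rfloor$. Except with probability at most $2^{J+1}(9/64)^J\le2^{-J}$, all these distances are at least $J$.

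In that case, entry $(j,\omega_{j,0}(k))$ is at most $\varepsilon T_j$ in sector $0$. It is at least $\varepsilon T_j(J-1)$ in every sector $s$ with $2^j\nmid s$. The difference is at least $r_j/2$. □

**Lemma B.9.** For $1\le j\le J$ and $0\le k<2^j$,
$$\mathbb E\,\big\|\chi_j(x^{kT_j})-\chi_j(x^{(k+1)T_j})\big\|\ge\tfrac1{10}.$$

*Proof.* Condition on all walks of levels $i<j$. At the two given times, the walks of levels $i\ge j$ are at vertices, since $T_i\mid T_j$. Let $W_0$ and $W_1$ be the tuples of their positions. Each tuple is uniform on a power of $\Gamma$, and the two vectors in the lemma have the form $f_0(W_0)$ and $f_1(W_1)$.

Shift all indices $a$ by $2^{j-1}$. This does not affect levels $i<j$, and it preserves the uniform law on the remaining coordinates. By (11), it changes the sign of $\chi_j$. Thus $f_0$ and $f_1$ have mean zero.

Each coordinate takes at least one step between the two times. The transition operator is a tensor product of positive powers of the walk operator, so it has norm at most $\lambda$ on mean-zero functions. Applying this to each component of $f_0$ and $f_1$ gives
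$$\mathbb E\|f_0(W_0)-f_1(W_1)\|^2\ge(1-\lambda)\big(\mathbb E\|f_0\|^2+\mathbb E\|f_1\|^2\big).$$
After removing the conditioning, the right side is at least $2(1-\lambda)(1-2^{-J})$, by Lemma B.8. The difference has norm at most $2$, so its expected norm is at least $(1-\lambda)(1-2^{-J})\ge\frac1{10}$. □

*Proof of Theorem 5.1.* Choose $t$ uniformly from $\{0,\dots,2^J-1\}$, independently of the walks. Let $X=\Pi_{x^t}$ and $Y=\Pi_{x^{t+1}}$. This distribution is finitely supported, does not depend on $\mathfrak c$, and satisfies part (1).

For each $j$, the time interval consists of $2^j$ blocks of length $T_j$. Lemma B.9 and the triangle inequality within each block give
$$\mathbb E\sum_{j=1}^Jr_j\|\chi_j(x^t)-\chi_j(x^{t+1})\|\ge\sum_{j=1}^Jr_j\,\frac{2^{j-J}}{10}=\frac{\varepsilon J^2}{10}.$$

If both codes are good, Lemma B.7 bounds the sum. Otherwise the sum is at most $\sum_jr_j\le\varepsilon J2^J$, and by Lemma B.8 this case has probability at most $2^{1-J}$. Therefore
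$$\frac{\varepsilon J^2}{10}\le8\,\mathbb E\,d_H(\mathfrak c(X),\mathfrak c(Y))+9\varepsilon+2\varepsilon J .$$
For large $J$ this yields $\mathbb E\,d_H(\mathfrak c(X),\mathfrak c(Y))\ge\varepsilon J^2/100$, which proves part (2).

For a seeded canonicalization, average this inequality over the seed. Some pair in the finite support attains at least the average. □
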